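# Convergence and Divergence of the Modulus-Based Levenberg-Marquardt Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulus-based Levenberg-Marquardt method of Huang and Ma is known to approach stationarity of its merit function. We ask whether it solves its smoothed equation when the matrix is only positive semidefinite, so that the level sets may be unbounded. For every feasible problem that is symmetric, or of order at most three, the residual tends to zero from every starting point. In general it does not: for a strictly feasible linear program of order four, the iterates tend to infinity from all distant points of an open cone, and the residual stays away from zero. We then determine, within a family of diagonal damping matrices, exactly those for which the residual tends to zero on all feasible monotone problems. They are the ones that asymptotically do not damp the slack variables. No member of the family works for all sufficient matrices.

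**AMS subject classifications:** 90C33, 65H10, 65K05

**Key words:** Linear complementarity problem, modulus-based, Levenberg-Marquardt method, monotone matrix, unbounded level sets, global convergence.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for $z\in\mathbb R^n$ with

$$z\ge 0,\qquad w:=Mz+q\ge 0,\qquad z^Tw=0. \tag{1.1}$$

A point satisfying the two inequalities is *feasible*, and it is *strictly feasible* if both are strict in every component. The problem is called (strictly) feasible if it has such a point. The problem and the matrix are *monotone* if $a^TMa\ge0$ for all $a$; symmetry is not required. Monotone problems include linear and convex quadratic programming, and they are solvable whenever they are feasible [1].

Modulus-based methods rewrite (1.1) as an absolute value equation; see Bai [2] and the survey [3]. Huang and Ma [4] smoothed this equation as in [5], obtaining

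$$F_r(x):=(M+I)x+(M-I)(x^2+e^{-r})^{1/2}+q=0. \tag{1.2}$$

They applied the Levenberg-Marquardt method to (1.2), with the non-monotone line search of Li and Fukushima [6]. Their theorem holds for every $M$ and gives $\liminf_k\|F_r'(x_k)^TF_r(x_k)\|=0$.

For monotone $M$ the Jacobian $F_r'$ is nonsingular everywhere, so every stationary point of $\|F_r\|^2$ solves (1.2). However, the level sets of $\|F_r\|$ can be unbounded even for strictly feasible problems, and the gradient can vanish at infinity while the residual does not. Both things happen already for $M=0$, $q>0$. This leaves a basic question: *does the method solve (1.2) for monotone problems?*

Convergence theorems for least-squares methods for complementarity problems, such as [7, 8], describe the accumulation points of the iterates. Their existence is usually secured by bounded level sets. For monotone problems this can be arranged by penalizing the merit function and assuming strict feasibility [9]. The difference between stationary and minimizing sequences was studied by Fukushima and Pang [10]. Projection and splitting methods can dispense with bounded level sets [11, 12, 13], but they do not proceed by descent on the residual of (1.2). On the negative side, Mascarenhas [14] constructed functions on which the Gauss-Newton method fails. To our knowledge, none of these results answers the question in either direction.

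We answer it for a family of methods. The damping matrix $\lambda_kI$ of [4] is replaced by $\lambda_k\,\mathrm{diag}(\theta(D_{ii}))$. Here $D_{ii}\in(-1,1)$ is the slope of the smoothed absolute value at the $i$th coordinate, and $\theta$ is a Lipschitz function on $[-1,1]$ that is positive on $(-1,1]$. The method of [4] is the case $\theta\equiv1$. For fixed $r$ and zero stopping tolerance we prove the following.

1. Let the problem be monotone and feasible. If $M$ is symmetric or $n\le3$, then $F_r(x_k)\to0$ for every $\theta$ and every $x_0$. If $\theta(-1)=0$, this holds with no further condition on $M$ (Theorem 4.1). Neither strict feasibility nor boundedness is assumed.
2. If $\theta(-1)>0$, in particular for the method of [4], there is a strictly feasible linear program with $n=4$ and a unique solution on which the iterates diverge from all distant points of an open cone (Theorem 5.1).
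3. If $\theta(-1)=0$, divergence occurs for a strictly feasible problem with a sufficient, non-monotone matrix (Theorem 5.2).

Thus *the method drives the residual to zero on all feasible monotone problems, from all starting points, if and only if $\theta(-1)=0$.* One such choice is to replace $\lambda_kI$ by $\lambda_k(I+D)$, which changes neither the merit function nor the sparsity of the linear systems.

The convergence proof shows that a nonzero limit of the residuals must be one of finitely many projections of $q$. This limit then supplies a Lyapunov function along the iteration, which feasibility forces to be unbounded.

Section 2 collects notation and elementary facts, and Section 3 states the algorithm. Convergence is proved in Section 4. The two divergent examples are given in Section 5, and Section 6 contains concluding remarks.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is the $i$th unit vector, and scalar functions act on vectors componentwise. We fix $r$, write $F=F_r$, and put

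$$\varphi(t)=\sqrt{t^2+e^{-r}},\qquad z(x)=\varphi(x)+x,\qquad w(x)=\varphi(x)-x .$$

Then $z(x)>0$, $w(x)>0$, $z_i(x)w_i(x)=e^{-r}$, and

$$F(x)=Mz(x)+q-w(x). \tag{2.1}$$

So $\varphi$ is the smoothing used by Chen and Harker [15], and a zero of $F$ is a point of the central path [16]. For the usual residual of (1.1), (2.1) gives

$$\mathrm{Res}(z(x)):=\|\min(z(x),Mz(x)+q)\|\le\sqrt n\,e^{-r/2}+\|F(x)\|. \tag{2.2}$$

With $D(x)=\mathrm{diag}(\varphi'(x))$, the Jacobian of $F$ is

$$J(x)=M(I+D(x))+(I-D(x)).$$

It is bounded and globally Lipschitz continuous [4, Lemma 3.1]. We also write $\Gamma(x)=\mathrm{diag}(\gamma(x))$, where

$$\gamma(t):=1-|\varphi'(t)|=\frac{e^{-r}}{2t^2}\big(1+O(t^{-2})\big)\quad\text{as } |t|\to\infty. \tag{2.3}$$

The function $\gamma$ is positive and integrable on $\mathbb R$. The following facts are standard.

**Lemma 2.1.**

(1) *If $\Delta M$ is monotone for some positive diagonal matrix $\Delta$, then $J(x)$ is nonsingular for all $x$, and $F$ is injective.*

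(2) *If the problem is monotone and strictly feasible, then every sequence with $F(x_k)\to0$ is bounded.*

*Proof.* (1) Let $Jd=0$ and $a=(I+D)d$. Then $a_i(Ma)_i=-(1-D_{ii}^2)d_i^2$, so $a^T\Delta Ma\ge0$ forces $d=0$. Next let $F(x)=F(x')$ and $a=z(x)-z(x')$. Then $Ma=w(x)-w(x')$. Since $z_i$ is strictly increasing and $w_i$ is strictly decreasing in $x_i$, the same argument gives $x=x'$.

(2) Let $z^*>0$ and $w^*=Mz^*+q>0$. By (2.1) and monotonicity,

$$(z-z^*)^TF(x)\ge-(z-z^*)^T(w-w^*)=w^{*T}z+z^{*T}w-ne^{-r}-z^{*T}w^* .$$

This bounds $z$ and $w$ once $\|F(x)\|\le\frac12\min_iw_i^*$. $\square$

**Definition 2.1.** *For disjoint sets $P,N\subseteq\{1,\dots,n\}$, let*

$$L(P,N)=\{a\in\mathbb R^n:\ a_i=0\ \text{for } i\notin P,\quad (Ma)_i=0\ \text{for } i\notin N\}.$$

If $M$ is monotone, then $a^TMa=0$ implies $(M+M^T)a=0$. Hence

$$a^TMa=0\quad\text{and}\quad M^Ta=-Ma\qquad\text{for all } a\in L(P,N). \tag{2.4}$$

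## 3. Proposed method

A *weight* is a Lipschitz function $\theta:[-1,1]\to[0,\infty)$ that is positive on $(-1,1]$. We put

$$\theta_\pm=\theta(\pm1),\qquad W(x)=\mathrm{diag}\big(\theta(\varphi'(x))\big).$$

A subscript $k$ denotes evaluation at $x_k$, and $x_{k,i}$ is the $i$th component of $x_k$.

**Algorithm 3.1.** Levenberg-Marquardt method with weight $\theta$.

*Step 0.* Choose $x_0\in\mathbb R^n$, $\mu,\sigma_1,\sigma_2>0$, $\omega,\rho\in(0,1)$ and a positive summable sequence $\{\eta_k\}$. Set $k:=0$.

*Step 1.* If $J_k^TF_k=0$, stop. Otherwise let $\lambda_k=\mu\|F_k\|^{\delta_k}$, where $\delta_k=\min\{1,1/\|F_k\|\}$.

*Step 2.* Compute $d_k$ from

$$(J_k^TJ_k+\lambda_kW_k)d_k=-J_k^TF_k. \tag{3.1}$$

*Step 3.* If $\|F(x_k+d_k)\|\le\omega\|F_k\|$, let $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\alpha^2\|d_k\|^2-\sigma_2\alpha^2\|F_k\|^2. \tag{3.2}$$

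*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$ and $k:=k+1$, and return to Step 1.

**Remark 3.1.** For $\theta\equiv1$ this is Algorithm 3.1 of [4] with tolerance zero. (The right-hand side of the first test in Step 3 is printed there as $\omega d_k$, which we read as $\omega\|F_k\|$.) Diagonal damping goes back to Marquardt [17], and singular damping matrices are studied, for example, in [18].

**Remark 3.2.** The choice $\theta\equiv1$ penalizes the change of $x=(z-w)/2$. The choice $\theta(t)=(1+t)^2$ penalizes the first-order change of $z$ alone. In general, $\theta_-=0$ means that the damping of a coordinate disappears as its slack $w_i$ becomes large.

The next lemma shows that (3.1) remains uniformly well posed in this case, as long as $\lambda_k$ stays away from zero.

**Lemma 3.1.** *There is $\kappa>0$ such that, for all $d\in\mathbb R^n$ and all diagonal $D$ with entries in $[-1,1]$,*

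$$\|(M(I+D)+I-D)d\|^2+\sum_i\theta(D_{ii})d_i^2\ge\kappa\|d\|^2 .$$

*Proof.* By compactness it suffices to show that the left side vanishes only for $d=0$. If the sum vanishes, then $d_i=0$ unless $D_{ii}=-1$. Hence $(I+D)d=0$, and the first term equals $\|2d\|^2$. $\square$

## 4. Convergence analysis

For monotone $M$, Lemma 2.1 shows that the algorithm can stop only at a zero of $F$. We therefore assume that it generates an infinite sequence. The first lemma holds for every $M$ and follows the line search argument of [4, 6].

**Lemma 4.1.** *The limit $\nu=\lim\|F_k\|$ exists. If $\nu>0$, then*

$$\sum_k\|x_{k+1}-x_k\|^2<\infty,\qquad d_k\to0,\qquad J_k^TF_k\to0 .$$

*Proof.* In every iteration $\|F_{k+1}\|^2\le(1+\eta_k)\|F_k\|^2$. So $\|F_k\|^2/\prod_{j<k}(1+\eta_j)$ is nonincreasing, and $\nu$ exists.

Let $\nu>0$. Then $\lambda_k$ has a positive limit, and the first test in Step 3 succeeds only finitely often. Summing (3.2) gives $\sum\|x_{k+1}-x_k\|^2<\infty$ and $\alpha_k\to0$.

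By Lemma 3.1, the matrices $H_k=J_k^TJ_k+\lambda_kW_k$ are bounded and uniformly positive definite. In particular $\{d_k\}$ is bounded. For large $k$ the step size $\beta_k=\alpha_k/\rho$ violates (3.2). Together with Taylor's formula and (3.1), this yields

$$\|F_k\|^2-O(\beta_k^2)<\|F(x_k+\beta_kd_k)\|^2\le\|F_k\|^2-2\beta_kd_k^TH_kd_k+O(\beta_k^2).$$

Hence $\|d_k\|^2=O(\beta_k)\to0$, and $J_k^TF_k=-H_kd_k\to0$. $\square$

In the next three lemmas, $M$ is monotone and $\nu>0$. We call a subsequence *of type $(P,N)$* if $D_k$ converges along it to a matrix $\bar D$ with

$$P=\{i:\bar D_{ii}=1\},\qquad N=\{i:\bar D_{ii}=-1\}.$$

Every subsequence has a further subsequence of some type. Along it, $x_{k,i}\to+\infty$ for $i\in P$, $x_{k,i}\to-\infty$ for $i\in N$, and the other coordinates are bounded.

**Lemma 4.2.** *The sequence $\{F_k\}$ converges to a vector $y\ne0$. For every subsequence of type $(P,N)$, $y$ is the orthogonal projection of $q$ onto $L(P,N)$. With $g:=My=-M^Ty$, along the whole sequence,*

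$$x_{k,i}\to+\infty\ \text{ if } y_i\ne0,\qquad x_{k,i}\to-\infty\ \text{ if } g_i\ne0. \tag{4.1}$$

*Proof.* Take a subsequence of type $(P,N)$ along which $F_k$ tends to some $y$. Since $J_k^TF_k\to0$,

$$(1+\bar D_{ii})(M^Ty)_i+(1-\bar D_{ii})y_i=0,\qquad i=1,\dots,n.$$

Thus $(M^Ty)_i=0$ on $P$ and $y_i=0$ on $N$. At every other index, $(M^Ty)_i$ is a negative multiple of $y_i$. As $y^TM^Ty\ge0$, both numbers vanish at those indices. Hence $y^TMy=0$, $My=-M^Ty$, and $y\in L(P,N)$.

For $a\in L(P,N)$, (2.1) and (2.4) give

$$a^TF_k=a^Tq-(Ma)^Tz_k-a^Tw_k .$$

Along the subsequence, $z_{k,i}\to0$ on $N$ and $w_{k,i}\to0$ on $P$. So $a^Ty=a^Tq$, and $y$ is the projection of $q$ onto $L(P,N)$.

There are finitely many pairs $(P,N)$. Hence the bounded sequence $\{F_k\}$ has finitely many accumulation points. Since $F_{k+1}-F_k\to0$ by Lemma 4.1, it converges. Finally, if $y_i\neq0$ then $i\in P$ for every type that occurs, and if $g_i\ne0$ then $i\in N$ for every such type. This proves (4.1). $\square$

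We now construct the Lyapunov functions. Put

$$u_k=(I-M)^T(F_k+J_kd_k),\qquad h_a(x)=\theta_+\,a^Tz(x)+\theta_-\,(Ma)^Tw(x).$$

By Lemmas 4.1 and 4.2, $u_k\to y+g$.

**Lemma 4.3.** *Suppose that, along the whole sequence, $x_{k,i}\to+\infty$ for $i\in P$ and $x_{k,i}\to-\infty$ for $i\in N$. Let $a\in L(P,N)$ satisfy*

$$(a+Ma)^T\Gamma_ku_k\ge0\quad\text{for all large } k. \tag{4.2}$$

*Then $\{h_a(x_k)\}$ is bounded above. In particular, $\{h_y(x_k)\}$ is bounded above.*

*Proof.* Let $v=a-Ma$. For large $k$, the diagonal entries of $D_k$ are $1-\gamma(x_{k,i})$ on $P$ and $-1+\gamma(x_{k,i})$ on $N$. Hence

$$(I+D_k)v=2a-\Gamma_k(a+Ma),\qquad (I-D_k)v=-2Ma+\Gamma_k(a+Ma),$$

and so $J_kv=(I-M)\Gamma_k(a+Ma)$. Write (3.1) as

$$\lambda_kW_kd_k=-J_k^T(F_k+J_kd_k). \tag{4.3}$$

Multiplying by $v^T$ and using (4.2), we obtain

$$\lambda_kv^TW_kd_k=-(a+Ma)^T\Gamma_ku_k\le0 .$$

Let $\Theta(t)=\int_0^t\theta(\varphi'(s))\,ds$. Its derivative is Lipschitz continuous, so for some constant $C$,

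$$v^T\Theta(x_{k+1})\le v^T\Theta(x_k)+\alpha_kv^TW_kd_k+C\|x_{k+1}-x_k\|^2 .$$

By Lemma 4.1, $\{v^T\Theta(x_k)\}$ is bounded above.

Since $\theta$ is Lipschitz and $\gamma$ is integrable, $\Theta(t)=\theta_\pm t+O(1)$ for $\pm t\ge0$. Moreover, $z_{k,i}=2x_{k,i}+O(1)$ on $P$ and $w_{k,i}=-2x_{k,i}+O(1)$ on $N$. Therefore $h_a(x_k)=2v^T\Theta(x_k)+O(1)$, which proves the first claim.

For $a=y$, let $P$ and $N$ be the supports of $y$ and $g$, as (4.1) allows. The left side of (4.2) is $\sum_i\gamma(x_{k,i})(y+g)_iu_{k,i}$. Because $u_k\to y+g$, each term is nonnegative for large $k$. $\square$

**Lemma 4.4.** *Let $z^*$ be feasible and $w^*=Mz^*+q$. Along a subsequence of type $(P,N)$ there are vectors $a_k\in L(P,N)$ with $z_k=a_k+O(1)$ and $w_k=Ma_k+O(1)$, and*

$$y^Tz_k=w^{*T}z_k+z^{*T}w_k+O(1)\to+\infty. \tag{4.4}$$

*Proof.* The vectors $Mz_k-w_k=F_k-q$ are bounded. Along the subsequence, $z_{k,i}$ is bounded for $i\notin P$, and $(Mz_k)_i$ is bounded for $i\notin N$. These components define a linear map with kernel $L(P,N)$. So $z_k$ stays within a bounded distance of that kernel, which gives $a_k$.

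By Lemma 4.2 and (2.4), every $a\in L(P,N)$ satisfies

$$y^Ta=q^Ta=w^{*T}a+z^{*T}Ma .$$

Taking $a=a_k$ gives the equality in (4.4). Taking $a=y$ gives $0<\|y\|^2=w^{*T}y+z^{*T}g$. So there is an index with $w_i^*>0$ and $y_i\ne0$, or one with $z_i^*>0$ and $g_i\ne0$. By (4.1), the corresponding term of $w^{*T}z_k+z^{*T}w_k$ tends to $+\infty$. All other terms are nonnegative. $\square$

**Theorem 4.1.** *Let $\mathrm{LCP}(q,M)$ be monotone and feasible, and let $\theta$ be a weight. Assume one of the following:*

(a) *$\theta_-=0$;*

(b) *$a^TMa=0$ implies $Ma=0$, as is the case for symmetric $M$;*

(c) *some feasible point $z^*$ satisfies $\theta_+\min_iz_i^*>\theta_-\|M\|\|q\|$;*

(d) *$n\le3$.*

*Then Algorithm 3.1 satisfies $F_k\to0$ for every $x_0$. Consequently $\limsup_k\mathrm{Res}(z_k)\le\sqrt n\,e^{-r/2}$.*

*Proof.* Suppose that $\nu>0$, and fix a subsequence of type $(P,N)$. By Lemma 4.3,

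$$h_y(x_k)=\theta_+y^Tz_k+\theta_-g^Tw_k\quad\text{is bounded above}. \tag{4.5}$$

If $\theta_-=0$ or $g=0$, this contradicts (4.4). That settles (a) and (b), and we may now assume $\theta_->0$ and $g\ne0$.

*Case (c).* By (4.4), along the subsequence,

$$h_y(x_k)\ge\sum_i(\theta_+z_i^*+\theta_-g_i)w_{k,i}-O(1).$$

All coefficients are positive, because $|g_i|\le\|M\|\|y\|\le\|M\|\|q\|$. Since $w_{k,i}\to\infty$ when $g_i\ne0$, this contradicts (4.5).

*Case (d).* If $\dim L(P,N)=1$, then $a_k=t_ky$ in Lemma 4.4, and $t_k\to+\infty$ by (4.4). Then $g^Tw_k=t_k\|g\|^2+O(1)\to+\infty$, contrary to (4.5).

Hence $\dim L(P,N)\ge2$. As $N\neq\emptyset$, we have $n=3$ and, after renumbering, $P=\{1,2\}$, $N=\{3\}$ and $L(P,N)=\mathrm{span}\{e_1,e_2\}$. By (2.4) and Lemma 4.2,

$$M=\begin{pmatrix}0&0&-b_1\\0&0&-b_2\\b_1&b_2&m\end{pmatrix},\qquad y=(q_1,q_2,0)^T,\qquad g=(b_1y_1+b_2y_2)e_3 .$$

From (4.4) and (4.5) we get $g_3<0$. Feasibility gives $y_i\ge b_iz_3^*$, so $b_i\ge0$ implies $y_i\ge0$ for $i=1,2$. By (4.1), $z_{k,3}\to0$ and

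$$b_1z_{k,1}+b_2z_{k,2}=w_{k,3}+O(1)\to+\infty \tag{4.6}$$

along the whole sequence. We may therefore assume $b_1>0$. Then $y_1\ge0$, so $b_2y_2<0$, and hence $b_2<0<y_2$.

It follows that $x_{k,2}\to+\infty$. By (4.6), $b_1z_{k,1}\ge|b_2|z_{k,2}$ for large $k$. Thus $x_{k,1}\to+\infty$, and $\gamma(x_{k,1})=O(\gamma(x_{k,2}))$ by (2.3). Take

$$a=(-\theta_-b_1b_2,\ \theta_++\theta_-b_1^2,\ 0)^T,\qquad\text{so that}\qquad a_1,a_2>0,\quad Ma=\theta_+b_2e_3 .$$

The left side of (4.2) is

$$\gamma(x_{k,1})a_1u_{k,1}+\gamma(x_{k,2})a_2u_{k,2}+\gamma(x_{k,3})\theta_+b_2u_{k,3},\qquad\text{where } u_k\to(y_1,y_2,g_3)^T .$$

The first term is at least $-o(\gamma(x_{k,2}))$. The second is $(a_2y_2+o(1))\gamma(x_{k,2})$, and the third is eventually positive. So (4.2) holds, and $\{h_a(x_k)\}$ is bounded above. But (4.6) gives

$$h_a(x_k)=\theta_+\big(\theta_++\theta_-b_1^2+\theta_-b_2^2\big)z_{k,2}+O(1)\to+\infty,$$

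a contradiction.

Hence $\nu=0$ in all four cases. The bound on $\mathrm{Res}$ follows from (2.2). $\square$

**Corollary 4.1.** *Let $M$ be monotone.*

(1) *If the problem is strictly feasible and one of* (a)–(d) *holds, then $\{x_k\}$ converges quadratically to the unique zero of $F$.*

(2) *If the problem is infeasible, then $\{F_k\}$ converges to a nonzero vector.*

*Proof.* (1) By Theorem 4.1 and Lemma 2.1, $\{x_k\}$ is bounded and every accumulation point is the unique zero of $F$. The Jacobian is nonsingular there, and $\lambda_k=\mu\|F_k\|$ for large $k$. Hence

$$d_k=-J_k^{-1}F_k+O(\|F_k\|^2),\qquad F(x_k+d_k)=O(\|F_k\|^2).$$

So the full step is eventually taken, and the convergence is quadratic.

(2) The vectors $q-F_k=w_k-Mz_k$ lie in the closed cone $\{w-Mz:z,w\ge0\}$, which does not contain $q$. So $\nu>0$, and Lemma 4.2 applies. $\square$

**Remark 4.1.** Dividing $M$ and $q$ by $\beta>0$ does not change the solutions $z$ of (1.1). By (c), on a monotone problem with a feasible point $z^*>0$, the method of [4] converges after this scaling whenever $\beta^2\min_iz_i^*>\|M\|\|q\|$. A weight with $\theta_-=0$ needs no such information.

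**Remark 4.2.** We claim no bound on the length of the initial phase, and there is none that is uniform in $r$. For $n=1$, $M=0$, $q=1$ and large $r$, the zero of $F$ is negative, while every step taken from $x\ge1$ has length $O(e^{-r})$. The gradient there is also $O(e^{-r})$, so the stopping test should be based on the residual.

## 5. Examples of divergence

Both examples have $n=4$ and

$$M=\begin{pmatrix}O&-B^T\\A&O\end{pmatrix},\qquad q=\begin{pmatrix}c\\b\end{pmatrix},\qquad A,B\in\mathbb R^{2\times2},\quad\|c\|>1. \tag{5.1}$$

Far inside the orthant with signs $(+,+,-,-)$, the iterates approach a plane and then drift along it. We show that the drift is governed by the vector field

$$f(p)=-G^{-1}\sum_{j=1}^2\left(\frac{c_j}{p_j^2}\,e_j+\frac{(Bc)_j}{(Ap)_j^2}\,A^Te_j\right),\qquad G=\theta_+I+\theta_-A^TA, \tag{5.2}$$

on $\mathbb R^2$. It is homogeneous of degree $-2$.

**Lemma 5.1.** *Let $M,q$ be as in (5.1), with $\Delta M$ monotone for some positive diagonal $\Delta$. Let $\ell_1,\ell_2$ be independent linear forms on $\mathbb R^2$, let $\ell=\ell_1+\ell_2$, and let $\mathcal C=\{p:\ell_1(p)\ge0,\ \ell_2(p)\ge0\}$. Suppose that every nonzero $p\in\mathcal C$ satisfies*

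(i) *$p>0$ and $Ap>0$;*

(ii) *$\ell(f(p))>0$;*

(iii) *$\ell_j(f(p))>0$ whenever $\ell_j(p)=0$.*

*Then there is a nonempty open cone $\mathcal U\subset\mathbb R^4$ with the following property. For every $r$ and all parameters of Algorithm 3.1 there is $R$ such that $x_0\in\mathcal U$ and $\|x_0\|\ge R$ imply*

$$\|x_k\|\to\infty,\qquad F_k\to\begin{pmatrix}c\\0\end{pmatrix},\qquad\mathrm{Res}(z_k)\to\|c\| .$$

*Proof.* *Coordinates.* Put

$$\bar D=\mathrm{diag}(1,1,-1,-1),\qquad\bar W=\mathrm{diag}(\theta_+,\theta_+,\theta_-,\theta_-),\qquad S=\begin{pmatrix}2A&2I\end{pmatrix},\qquad Z=\begin{pmatrix}I\\-A\end{pmatrix}.$$

The Jacobian corresponding to $\bar D$ is $\bar J=\binom OS$. The columns of $Z$ span $\ker S$, and $Z^T\bar WZ=G$. Therefore

$$p=G^{-1}Z^T\bar Wx,\qquad s=Sx+b$$

are affine coordinates on $\mathbb R^4$, and $x=Zp+O(1+\|s\|)$.

Write $t=\ell(p)$, which is comparable to $\|p\|$ on $\mathcal C$. By (i) there is $\varepsilon_0>0$, independent of $r$ and of the parameters, with the following property. For all large $T$, every point of

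$$\mathcal R=\{x:\ p\in\mathcal C,\ t\ge T,\ \|s\|\le\varepsilon_0t\}$$

has the signs of $\bar D$, and each $|x_i|$ is comparable to $t$. The $O$-constants below are uniform in $x\in\mathcal R$, in large $T$, and in $\alpha\in(0,1]$.

*One step.* On $\mathcal R$ we have

$$F=\binom cs+O(t^{-1}),\qquad J=\bar J+O(t^{-2}),\qquad W=\bar W+O(t^{-2}).$$

For large $T$ this gives $\|F\|\ge1$, and hence $\mu\le\lambda\le\mu e^{1/e}$. By (3.1) and Lemma 3.1,

$$J^TF=S^Ts+O(t^{-1}),\qquad d=-(S^TS+\lambda\bar W)^{-1}S^Ts+O(t^{-1}). \tag{5.3}$$

Since $S$ has full row rank, the eigenvalues of the symmetric matrix $S(S^TS+\lambda\bar W)^{-1}S^T$ lie in $[\kappa_0,1]$ for a constant $\kappa_0>0$. So the coordinates $p^+,s^+$ of $x+\alpha d$ satisfy

$$\|s^+\|\le(1-\kappa_0\alpha)\|s\|+O(\alpha/t). \tag{5.4}$$

Next, $D-\bar D=-\Gamma\bar D$ and $\bar JZ=0$, so $JZ=(I-M)\Gamma\binom IA$. Multiplying (4.3) by $Z^T$ gives

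$$\lambda Z^TWd=-\begin{pmatrix}I&A^T\end{pmatrix}\Gamma\,(I-M)^T(F+Jd).$$

By (5.3), $\|d\|=O(\|s\|+t^{-1})$, and hence

$$(I-M)^T(F+Jd)=\binom c{Bc}+O(\|s\|+t^{-1}).$$

Also $|x|=\binom p{Ap}+O(1+\|s\|)$. Inserting (2.3), and replacing $W$ by $\bar W$ at a cost $O(t^{-2}\|d\|)$, we find

$$p^+-p=\frac{\alpha e^{-r}}{2\lambda}\left(f(p)+O\Big(\frac{\|s\|+t^{-1}}{t^2}\Big)\right). \tag{5.5}$$

*An invariant set.* By (ii), (iii), homogeneity and compactness, there is $\iota>0$ such that, for nonzero $p\in\mathcal C$,

$$\ell(f(p))\ge\iota t^{-2},\qquad\text{and}\qquad\ell_j(f(p))\ge\iota t^{-2}\ \text{ whenever }\ \ell_j(p)\le\iota t .$$

Fix a small $\varepsilon>0$ and then a large $T\ge\varepsilon/\varepsilon_0$, so that:

- for $\|s\|\le\varepsilon$, the error term in (5.5) changes each of $\ell,\ell_1,\ell_2$ by less than $\iota t^{-2}$;
- the error term in (5.4) is at most $\kappa_0\alpha\varepsilon/2$.

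Let $\mathcal T=\{x\in\mathcal R:\|s\|\le\varepsilon\}$. A step from $\mathcal T$ increases $t$ and keeps $\|s\|\le\varepsilon$. If $\ell_j(p)\le\iota t$, the step increases $\ell_j(p)$. If $\ell_j(p)>\iota t$, the step changes $\ell_j(p)$ by $O(t^{-2})$ and leaves it positive, provided $T$ is large. Thus $\mathcal T$ is invariant.

*The initial phase.* Let

$$\mathcal U=\{x:\ \ell_1(p)>t/4,\ \ \ell_2(p)>t/4,\ \ \|Sx\|<\varepsilon_0t/4\}.$$

This is an open cone, and it contains $Zp$ whenever $\ell_1(p)=\ell_2(p)>0$. Take $x_0\in\mathcal U$ of large norm. Then $t_0$ is large and $\|s_0\|\le\varepsilon_0t_0/2$.

At a point of $\mathcal R\setminus\mathcal T$ with $t\ge t_0/2$, (5.4) and (5.5) give

$$\|s\|-\|s^+\|\ge\tfrac12\kappa_0\alpha\|s\|,\qquad\|p^+-p\|\le C\,t_0^{-2}\big(\|s\|-\|s^+\|\big),$$

where $C$ depends on $\varepsilon$ but not on $x_0$. Summing and using induction, we see that until the iterates enter $\mathcal T$ they satisfy

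$$\|s_k\|\le\|s_0\|,\qquad\|p_k-p_0\|\le C\|s_0\|t_0^{-2}\le1 .$$

In particular they remain in $\mathcal R$ with $t_k\ge t_0/2$. Since $\mathcal T$ is invariant, all iterates lie in $\mathcal R$.

*Conclusion.* We have $\|F_k\|\ge1$ for all $k$. Since $J$ is nonsingular by Lemma 2.1, the algorithm does not stop, and $J_k^TF_k\to0$ by Lemma 4.1. For the same reason $\{x_k\}$ has no accumulation point. Thus $\|x_k\|\to\infty$ and $t_k\to\infty$.

Now (5.3) gives $s_k\to0$, so $F_k\to\binom c0$. Finally, $z_{k,1},z_{k,2},w_{k,3},w_{k,4}$ tend to infinity, and $Mz_k+q=F_k+w_k$. Hence $\min(z_k,Mz_k+q)\to\binom c0$. $\square$

The proof that the iterates stay in $\mathcal R$ uses only $0<\alpha_k\le1$. So no other choice of step sizes in $(0,1]$ makes the residual tend to zero.

**Example 5.1.** Let $\theta_->0$ and $\tau=\sqrt{\theta_+/\theta_-}$. In (5.1) take

$$A=B=\tau A_0,\qquad A_0=\begin{pmatrix}-100&1000\\1&-1\end{pmatrix},\qquad c=\begin{pmatrix}2\\-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$

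For the method of [4], $\tau=1$. The matrix $M$ is skew-symmetric, and (1.1) is the optimality system of the linear program

$$\min\ 2z_1-z_2\quad\text{subject to}\quad\tau A_0\binom{z_1}{z_2}+b\ge0,\quad z_1,z_2\ge0 .$$

The point $\tau^{-1}(1,1,10^{-4},1.5)^T$ is strictly feasible, with $w=(0.51,0.4,901,1)^T$.

The second constraint gives $2z_1-z_2\ge z_1-1/\tau$, so the only minimizer is $(0,1/\tau)$. Complementary slackness then shows that the only solution of (1.1) is $\tau^{-1}(0,1,0,1)^T$. By [16] and Lemma 2.1, $F$ has exactly one zero for each $r$.

**Theorem 5.1.** *Let $\theta_->0$, and consider Example 5.1. There is a nonempty open cone $\mathcal U$ such that, for every $r$ and all parameters, Algorithm 3.1 started at any sufficiently distant point of $\mathcal U$ satisfies $\|x_k\|\to\infty$ and $\mathrm{Res}(z_k)\to\sqrt5$.*

*Proof.* Use the coordinates $\xi=p_2$ and $\zeta=10p_2-p_1$. Then

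$$p=(10\xi-\zeta,\ \xi)^T,\qquad A_0p=(100\zeta,\ 9\xi-\zeta)^T,\qquad A_0c=(-1200,\ 3)^T .$$

Let $\ell_1=\zeta-\xi/2$ and $\ell_2=\xi-\zeta$. Then $\ell=\xi/2$ and $\mathcal C=\{\xi/2\le\zeta\le\xi\}$, so (i) holds.

We have $G=\theta_+(I+A_0^TA_0)$, and the sum in (5.2) does not depend on $\tau$. That sum is the Euclidean gradient with respect to $p$ of

$$U=\frac1\xi+\frac{12}\zeta-\frac2{10\xi-\zeta}-\frac3{9\xi-\zeta}.$$

So $\theta_+f$ is the negative gradient of $U$ with respect to the quadratic form

$$\|p\|^2+\|A_0p\|^2=182\xi^2-38\xi\zeta+10002\zeta^2 .$$

By homogeneity we may take $\xi=1$ and $\zeta\in[\frac12,1]$. Put

$$f_1=-U_\xi=1-\frac{20}{(10-\zeta)^2}-\frac{27}{(9-\zeta)^2},\qquad f_2=-U_\zeta=\frac{12}{\zeta^2}+\frac2{(10-\zeta)^2}+\frac3{(9-\zeta)^2}.$$

The $(\xi,\zeta)$-components of $f$ are a positive multiple of

$$(X,Y)=(10002f_1+19f_2,\ \ 19f_1+182f_2).$$

On the whole interval, $0.3<f_1<1$ and $f_2>0$. Hence $X>0$, which is (ii).

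At $\zeta=\frac12$ we have $f_2>48$, so

$$Y-X/2=-4982f_1+172.5f_2>-4982+8280>0 .$$

At $\zeta=1$ we have $f_2<13$, so

$$X-Y=9983f_1-163f_2>2994-2119>0 .$$

This is (iii), and Lemma 5.1 applies. $\square$

Along these iterates, the objective $2z_{k,1}-z_{k,2}=2(19\xi_k-2\zeta_k)+O(1)$ of the minimization problem tends to $+\infty$. By Theorem 4.1(d), no feasible monotone problem of smaller order makes the method fail. Combining Theorems 4.1 and 5.1 gives the announced classification.

**Corollary 5.1.** *Fix $r$, the parameters of Algorithm 3.1, and a weight $\theta$. The algorithm drives $F_k$ to zero for every feasible monotone problem and every starting point if and only if $\theta(-1)=0$.*

It remains to see that monotonicity cannot be weakened to sufficiency. The class of sufficient matrices contains the monotone matrices and is invariant under positive row scaling [1].

**Example 5.2.** In (5.1) take

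$$A=\begin{pmatrix}2&-1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}2&-4\\1000&4000\end{pmatrix},\qquad c=\begin{pmatrix}1\\-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$

For $\Delta=\mathrm{diag}(1,\frac14,1,1000)$, the matrix $\Delta M$ is skew-symmetric. So $M$ is sufficient. The point $(1,1,0.4,10^{-4})^T$ is strictly feasible, with $w=(0.1,0.2,2,3)^T$.

**Theorem 5.2.** *Let $\theta_-=0$, and consider Example 5.2. There is a nonempty open cone $\mathcal U$ such that, for every $r$ and all parameters, Algorithm 3.1 started at any sufficiently distant point of $\mathcal U$ satisfies $\|x_k\|\to\infty$ and $\mathrm{Res}(z_k)\to\sqrt2$.*

*Proof.* Here $G=\theta_+I$ and $Bc=(6,-3000)^T$. Let $\ell_1=3p_2-2p_1$ and $\ell_2=4p_1-3p_2$. The cone $\mathcal C$ is generated by the points $p=(1,v)^T$ with $\frac23\le v\le\frac43$, so (i) holds. At these points,

$$\theta_+\ell_1(f)=2+\frac3{v^2}+\frac{42}{(2-v)^2}+\frac{3000}{(1+v)^2}>0,$$

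$$\theta_+\ell_2(f)=-4-\frac3{v^2}-\frac{66}{(2-v)^2}+\frac{3000}{(1+v)^2}>-4-7-149+551>0 .$$

Hence (ii) and (iii) hold, and Lemma 5.1 applies. $\square$

## 6. Conclusions

For monotone problems, the behavior of the modulus-based Levenberg-Marquardt method at infinity depends on the damping matrix. With the identity matrix, the residual of the smoothed equation tends to zero for all feasible symmetric monotone problems and all feasible monotone problems of order at most three. It can fail to do so for a strictly feasible linear program of order four.

Among the diagonal weights considered here, the condition $\theta(-1)=0$ is necessary and sufficient for convergence on all feasible monotone problems, and no weight covers all sufficient matrices. These results are qualitative. Bounding the number of iterations in terms of $r$ and the data remains open.

## References

[1] R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, San Diego, 1992.

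[2] Z. Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[3] B. Kumar, A. K. S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948, 2026.

[4] B. Huang and C. Ma, *The modulus-based Levenberg-Marquardt method for solving linear complementarity problem*, Numer. Math. Theor. Meth. Appl., 12 (2019), pp. 154–168.

[5] Y. El Foutayeni, H. El Bouanani and M. Khaladi, *An (m+1)-step iterative method of convergence order (m+2) for linear complementarity problems*, J. Appl. Math. Comput., 54 (2017), pp. 229–242.

[6] D. Li and M. Fukushima, *A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations*, SIAM J. Numer. Anal., 37 (1999), pp. 152–172.

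[7] F. Facchinei and C. Kanzow, *A nonsmooth inexact Newton method for the solution of large-scale nonlinear complementarity problems*, Math. Program., 76 (1997), pp. 493–512.

[8] C. Kanzow and S. Petra, *On a semismooth least squares formulation of complementarity problems with gap reduction*, Optim. Methods Softw., 19 (2004), pp. 507–525.

[9] B. Chen, X. Chen and C. Kanzow, *A penalized Fischer-Burmeister NCP-function*, Math. Program., 88 (2000), pp. 211–216.

[10] M. Fukushima and J. S. Pang, *Minimizing and stationary sequences of merit functions for complementarity problems and variational inequalities*, in Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, 1997, pp. 91–104.

[11] Z. Q. Luo and P. Tseng, *On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem*, SIAM J. Control Optim., 29 (1991), pp. 1037–1060.

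[12] B. He, *A projection and contraction method for a class of linear complementarity problems and its application in convex quadratic programming*, Appl. Math. Optim., 25 (1992), pp. 247–262.

[13] M. V. Solodov and B. F. Svaiter, *A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem*, SIAM J. Optim., 10 (2000), pp. 605–625.

[14] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program., 147 (2014), pp. 253–276.

[15] B. Chen and P. T. Harker, *A non-interior-point continuation method for linear complementarity problems*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1168–1190.

[16] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[17] D. W. Marquardt, *An algorithm for least-squares estimation of nonlinear parameters*, J. Soc. Indust. Appl. Math., 11 (1963), pp. 431–441.

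[18] R. Filippozzi, E. Boos, D. S. Gonçalves and F. Bazán, *Convergence analysis of Levenberg-Marquardt method with singular scaling for nonzero residue nonlinear least-squares problems*, arXiv:2408.10370, 2024.
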